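\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{note}{Note}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE\bf Nonnegative unbiased estimates}\\[1ex]
{\LARGE\bf for products of even central moments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}
{\bf Abstract:}~~Let $T=\mu_{r_1}\cdots\mu_{r_q}$ be a product of central moments of even orders $r_1\geq\cdots\geq r_q$ of a real population of size $N$, and let $r=r_1+\cdots+r_q$. A sample of size $r$ gives an unbiased estimate of $T$, but this estimate can be negative. We find, to first order, the least sample size that allows an unbiased estimate which is never negative. For $q$ fixed, $r\to\infty$ and $N/r\to\infty$ (with $N=\infty$ allowed), it is asymptotic to
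\[
\max_{1\leq i\leq q}\,(r_1+\cdots+r_{i-1}+2r_i).
\]
So in this regime $\mu_s^q$ needs about $(q+1)s$ observations. Also $\mu_s$ can be multiplied by an even central moment of order at most $s/2$ at no first order cost.

\section{Introduction}

Suppose that $X_1,\ldots,X_n$ are drawn at random without replacement from a real population of size $N$, with distribution $F$, mean $\mu$ and central moments $\mu_s$. The case $N=\infty$ stands for independent sampling from $F$. Withers and Nadarajah (2014) show how to write down an unbiased estimate (UE) of any product
\[
T=\mu_{r_1}\cdots\mu_{r_q},
\]
and tabulate the results for {\it weight} $r=r_1+\cdots+r_q\leq6$. If the orders are even then $T\geq0$, but its UE need not be. For instance, their UE of $\mu_2\mu_4$ for $N=\infty$ equals $-1/20$ at the sample $0,0,0,1,1,1$. We ask when some choice of UE avoids this.

Let the orders $r_1\geq\cdots\geq r_q\geq2$ be even. Write $n_+(T,N)$ for the least $n$ at which some nonnegative statistic is unbiased for $T$ for all populations of size $N$. For $N=\infty$, this means for all $F$ with a finite $r$th moment. We show that, for $q$ fixed, $r\to\infty$ and $N/r\to\infty$,
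\begin{equation}
n_+(T,N)\sim L,\qquad\mbox{where}\quad L=\max_{1\leq i\leq q}\,(r_1+\cdots+r_{i-1}+2r_i).
\label{L}
\end{equation}
The number $L$ comes from a packing problem. It is the least total such that any two bins with that total capacity can hold items of sizes $r_1,\ldots,r_q$. It is not additive over the factors. So multiplying UEs from separate subsamples can waste nearly half of the sample.

Halmos (1946) found the least sample size for a UE when its sign is unrestricted. Hoeffding (1984) studied UEs that respect the range of a multinomial parameter. Jacob and Thiery (2015) studied nonnegative UEs of functions of a mean from samples of random size. Closest to our problem is the Olympiad inequality examined by Lax and Lax (1978):
\begin{equation}
\sum_{i=1}^5\ \prod_{j\neq i}(x_i-x_j)\geq0\quad\mbox{for all real }x_1,\ldots,x_5.
\label{lax}
\end{equation}
In our terms it says that $n_+(\mu_4,\infty)\leq5$.

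Section 2 reduces the problem to the sign of one polynomial. Section 3 gives (\ref{L}) with error terms, and some examples. Section 4 proves the lower bound, using samples with three distinct values. Sections 5 and 6 prove the upper bound, which has to cover all samples.

We write $(n)_d$ for the falling factorial. The letter $C$ denotes constants that depend only on $q$ and may change from line to line.

\section{The symmetric UE}

Here, we write down the only UE whose sign matters. Set $Q=r+q$, and define a function of $Q$ arguments by
\[
\phi=\prod_{l=1}^q\prod_{h=1}^{r_l}(x_{l0}-x_{lh}).
\]
We call $x_{l0}$ the {\it centre} of factor $l$. If the arguments are independent with distribution $F$, then $E\phi=T$. For $q=1$ this is equation (4.3) of Dufour, Taamouti and Tong (2026).

For a function $\psi$ of $p\leq n$ arguments set
\begin{equation}
\psi^*=\sum_{i_1,\ldots,i_p=1}^n\frac{(N)_d}{N^p\,(n)_d}\ \psi(X_{i_1},\ldots,X_{i_p}),
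\label{star}
\end{equation}
where $d$ is the number of distinct indices among $i_1,\ldots,i_p$. This is the Horvitz--Thompson (1952) estimate of $\int\psi\,dF\cdots dF$, so it is unbiased. For $N=\infty$ it is the average of $\psi$ over distinct indices.

The coefficients in (\ref{star}) are probabilities. They give the ties among the indices the same law as in $p$ draws with replacement from $N$ units. Hence, calling $p-d$ the number of repeats,
\begin{equation}
P(\mbox{at least $j$ repeats})\leq2^p\{(p-1)/N\}^j.
\label{rep}
\end{equation}

\begin{lemma}
(a) For $Q\leq n\leq N$, a nonnegative UE of $T$ exists if and only if $\phi^*\geq0$ at every sample.

(b) For two such products, $n_+(T_1T_2,\infty)\leq n_+(T_1,\infty)+n_+(T_2,\infty)$.

(c) If $N\geq r$ then $r\leq n_+(T,N)\leq n_+(T,\infty)<\infty$.
\end{lemma}
{\bf PROOF.} (a) Average a nonnegative UE over orderings, labels and any randomisation. This gives a nonnegative symmetric UE, so it is enough to know that the symmetric UE is unique. For $N=\infty$ this is due to Halmos (1946). For $N<\infty$, let a symmetric statistic have mean zero for all populations. Taking the populations $x_1,\ldots,x_h,0,\ldots,0$ for $h=0,\ldots,n$ in turn shows that it vanishes.

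(b) Multiply estimates from disjoint subsamples.

(c) On populations of zeros and ones, $T$ is a polynomial of exact degree $r$ in the proportion of ones. The mean of any statistic has degree at most $n$, which gives the first inequality. For the second, apply (\ref{star}) with $\psi$ a nonnegative UE for an infinite population. If $N$ is too small for this, take a census.

By (b), finiteness need only be checked for $T=\mu_s$. The sum of $\phi$ over all $n^{s+1}$ index tuples is $n^{s+1}\widehat\mu_s$, where $\widehat\mu_s$ is the sample central moment. Since $|\phi|\leq2^s\sum_{h=0}^s|x_{1h}-\overline X|^s$, the tuples with a tie contribute $O(n^s)\widehat\mu_s$, uniformly over samples. So $\phi^*\geq0$ for large $n$. $\Box$

\begin{note}
\rm The orders must be even. Let $N\geq3$ and let some order $s\geq3$ be odd. Any $n<N$ values can be completed to a population with $\mu_s=0$, since $\mu_s$ has odd degree in the last value. A nonnegative UE would then vanish at every sample. This is a standard argument: compare Appendix D.8 of Zhang (2026).
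\end{note}

\section{The least sample size for a nonnegative UE}

Here, we state the main result. For $N=\infty$ the term $r/\log(N/r)$ is read as zero.

\begin{theorem}
For each $q$ there is a constant $C$ such that, for all even $r_1\geq\cdots\geq r_q\geq2$ and all $2r\leq N\leq\infty$,
\[
L-C-\frac{Cr}{\log(N/r)}\ \leq\ n_+(\mu_{r_1}\cdots\mu_{r_q},N)\ \leq\ L+Cr^{9/10}.
\]
\end{theorem}
Since $r<L\leq2r$, this gives (\ref{L}).

\begin{example}
\rm For $\mu_s^q$ we have $L=(q+1)s$, whereas $q$ separate subsamples would take about $2qs$ observations. For $\mu_s\mu_{s'}$ with $s'\leq s$ we have $L=\max(2s,\,s+2s')$. For the orders $2^{q-1}s,\ldots,2s,s$ we have $L=2^qs$. So to first order this product costs no more than its first factor, although its weight is nearly twice as large.
\end{example}

\begin{example}
\rm We have $n_+(\mu_2^a\mu_4^b,\infty)=2a+5b$. The upper bound follows from Lemma 2.1(b), (\ref{lax}) and $n_+(\mu_2,\infty)=2$. For the lower bound take a population of zeros and ones with odds $z$ on a one. If a nonnegative UE exists, then
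\[
(1+z)^nT=z^{a+b}(1-z+z^2)^b(1+z)^{n-2a-4b}
\]
has nonnegative coefficients. The coefficient of $z^{a+b+1}$ is $n-2a-5b$.

For $a=0$ we have $L=4b+4$. So the constant in Theorem 3.1 has to depend on $q$.
\end{example}

\begin{note}
\rm We do not determine $n_+$ exactly in general, nor its first order behaviour when $N/r$ stays bounded. The error terms are not claimed to be best possible.
\end{note}

\section{Proof of the lower bound}

Let $2r\leq N<\infty$ and set $\varepsilon=Q/N\leq3/4$. Let $i$ attain the maximum in (\ref{L}). For an integer $j\geq1$ set
\[
A=r_i-j,\qquad B=r_1+\cdots+r_i-j,\qquad n=A+B+1=L-2j+1.
\]
Suppose that $n>Q$. Then $2j<L-r\leq r_i$, so $A>0$. Let $H(t)$ be the value of $\phi^*$ at a sample of $A$ ones, $B$ zeros and one marked unit with value $t\in[0,1]$. We claim that
\begin{equation}
\int_0^1H(t)\,dt\leq C^r\varepsilon^{j-1}.
\label{int}
\end{equation}

First take the tuples in (\ref{star}) for which the marked unit is not a centre. For these $0\leq\phi\leq1$. Suppose that $\phi\neq0$. If one of the first $i$ factors has centre $0$, then at least $A+j$ indices fall on the ones and the marked unit. Otherwise at least $B+j$ indices fall on the zeros and the marked unit. In both cases there are at least $j-1$ repeats. By (\ref{rep}) these tuples contribute at most $2^Q\varepsilon^{j-1}$.

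For the other tuples, regard the unmarked units as a sample of size $n-1$ from $N-1$ zeros and ones, with a proportion $u$ of ones. For a polynomial $f$ of degree at most $Q$, let $V[f]$ be the symmetric UE of $f(u)$. It is unique by the proof of Lemma 2.1(a), and so linear in $f$. The full population has mean $\mu=u+(t-u)/N$ and, for even $s$,
\[
\mu_s=(1-N^{-1})\{u(1-\mu)^s+(1-u)\mu^s\}+N^{-1}(1-N^{-1})^s(t-u)^s.
\]
Multiply out $\mu_{r_1}\cdots\mu_{r_q}$, and let $P_t(u)$ collect the terms that use the last summand at least once. This is the part of $T$ in which the marked unit is a centre. Since
\[
(N)_d/(n)_d=(N/n)\,(N-1)_{d-1}/(n-1)_{d-1},
\]
the remaining tuples contribute $(N/n)V[P_t]$ to $H(t)$.

Expand the powers of $\mu$ and $1-\mu$ in powers of $(t-u)/N$, and use
\[
\int_0^1(t-u)^p\,dt=\{(1-u)^{p+1}+(-1)^pu^{p+1}\}/(p+1).
\]
This writes $\int_0^1P_t\,dt$ as a sum of terms $\gamma N^{-1-h}u^k(1-u)^{k'}$ with $\sum|\gamma|\leq C^r$ and $k+k'\leq Q$. Here $h$ counts the factors $(t-u)/N$ chosen. Each factor of $T$ has added its order to $k$ or to $k'$, apart from a total loss of at most $h$. So $k\geq A+j-h$ or $k'\geq B+j-h$.

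By (\ref{star}), $V[u^k(1-u)^{k'}]$ is the probability that $k$ given indices fall on ones and $k'$ others fall on zeros. By (\ref{rep}) this is at most $2^Q\varepsilon^{j-h}$. As $N^{-h}\leq\varepsilon^h$, (\ref{int}) follows.

Next, $\phi^*$ is a form of degree $r$. At the population $1,0,\ldots,0$ we have $T\geq2^{-r}N^{-q}$. So by unbiasedness the coefficient of $t^r$ in $H$ is at least $2^{-r}N^{-q}$. Korkine and Zolotareff (1873) proved that $\int_0^1|p|\geq4^{-r}$ for every monic polynomial $p$ of degree $r$. Hence, if $H\geq0$ on $[0,1]$,
\[
\int_0^1H(t)\,dt\geq8^{-r}N^{-q}\geq C^{-r}\varepsilon^q.
\]
This contradicts (\ref{int}) once $j>q+1+Cr/\log(1/\varepsilon)$. Take the least such $j$.

A nonnegative UE for one sample size gives one for any larger size. So if $n>Q$, Lemma 2.1(a) gives $n_+>n$. If $n\leq Q$, then $n_+\geq r\geq n-q$. Since $\log(1/\varepsilon)\geq\frac25\log(N/r)$, the lower bound follows for finite $N$. For $N=\infty$, use Lemma 2.1(c) and let $N\to\infty$. $\Box$

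\section{Packings and the dominant term}

By Lemma 2.1(c) we may now take $N=\infty$. The upper bound rests on the following result.

\begin{theorem}
Fix $q$, and set $S=\lceil r^{9/10}\rceil$ and $n=L+3S$. If $r$ is large enough and $r_q\geq4S$, then $\phi^*\geq0$ at every sample of size $n$.
\end{theorem}

The case $q=1$ and Lemma 2.1(c) give $n_+(\mu_s,\infty)\leq Cs$ for all even $s$. For a general $T$ of large weight, use Lemma 2.1(b) to split off the factors of order below $4S$. This costs at most $CS$ observations. What is left has weight between $r/q$ and $r$, and no larger $L$, and Theorem 5.1 applies to it. Bounded weights are covered by enlarging $C$. So the upper bound in Theorem 3.1 follows from Theorem 5.1.

We assume the hypotheses of Theorem 5.1 from now on. In particular $n\leq3r$. This section finds one large positive term of $\phi^*$. Section 6 shows that the negative terms cannot offset it.

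For a list ${\bf x}$ of $\nu$ numbers and a polynomial $f$ of degree at most $\nu$, let $U[f;{\bf x}]$ be the polar form of $f$. That is, $U$ is linear in $f$, and for $f(u)=\prod_h(\alpha_h+\beta_hu)$ it is the average of $\prod_h(\alpha_h+\beta_hx_{j_h})$ over distinct indices $j_h$. Then
\begin{equation}
(n)_q\,\phi^*=\sum_{\bf t}U[f_{\bf t};{\bf x}_{\bf t}],\qquad f_{\bf t}(u)=\prod_{l=1}^q(t_l-u)^{r_l}.
\label{sum}
\end{equation}
Here ${\bf t}$ runs over the ordered choices of $q$ centres from the sample, and ${\bf x}_{\bf t}$ lists the other $n-q$ values.

\begin{lemma}
Let ${\bf x}$ consist of $A$ ones and $B$ zeros, and let $\deg f\leq A+B$. Then for $0<c<1$ and $u=c+{\rm i}y$,
\[
\binom{A+B}{A}U[f;{\bf x}]=I[f],\quad\mbox{where}\quad I[f]=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{f(u)\,dy}{u^{A+1}(1-u)^{B+1}}.
\]
For $f=u^k(1-u)^{k'}$ both sides equal $\binom{A-k+B-k'}{A-k}$, read as $0$ if $k>A$ or $k'>B$.
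\end{lemma}
{\bf PROOF.} For this $f$ we have $U=(A)_k(B)_{k'}/(A+B)_{k+k'}$. The integrand is $O(|u|^{-2})$, so $I[f]$ is its residue at $0$, and also minus its residue at $1$. This gives the stated value. Now use linearity. $\Box$

\begin{lemma}
Two bins have total capacity at least $L$, and some of the items $r_1,\ldots,r_q$ are packed in them. Then all the items can be packed so that, for each bin and each $h$, the total of its $h$ largest items is at least what it was.
\end{lemma}
{\bf PROOF.} Let the total capacity be $r+m$, so that $m\geq0$ and $r_i\leq m+\sum_{l>i}r_l$ for all $i$. Let $j$ be the least unpacked index, and let $e$ be the total of the other unpacked items. Number the bins so that their free spaces satisfy $x_1\geq x_2$. Then $x_1+x_2=m+r_j+e$, so $x_1\geq r_j/2$. Let $K_b$ be the set of indices above $j$ in bin $b$, and let $s_b$ be the total size of these items.

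It is enough to find a bin $b$ and a subset of $K_b$ with total in $[r_j-x_b,\,r_j]$. For we may replace this subset by item $j$. The bin does not overflow, the total of its $h$ largest items does not fall, and the least unpacked index rises. We then repeat.

Suppose that $s_1\geq r_j-x_1$. Take items from $K_1$ in decreasing order until their total reaches $r_j-x_1$. If at most one is taken, the total is at most $r_j$. Otherwise it is less than $2(r_j-x_1)\leq r_j$.

Suppose instead that $s_1<r_j-x_1=x_2-m-e$. Then
\[
r_i\leq x_2+\sum_{l\in K_2,\ l>i}r_l\qquad\mbox{for }i\in K_2\cup\{j\}.
\]
Add the items of $K_2$ from the smallest upwards, as in the criterion of Brown (1961). By induction, the intervals $[\sigma,\sigma+x_2]$, with $\sigma$ a subset total of $K_2$, cover $[0,s_2+x_2]$. This interval contains $r_j$. $\Box$

\medskip
By continuity we may take the sample values to be distinct. By a change of location and scale, let the $q$th smallest be $0$ and the $q$th largest be $1$. Call the $n-2q$ values in $(0,1)$ {\it inner}, and the other $2q$ values {\it outer}. An outer value is {\it low} if it is $\leq0$ and {\it high} if it is $\geq1$. Let $\delta(x)$ be the distance from $x$ to $[0,1]$.

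Each term of (\ref{sum}) is affine in each entry of ${\bf x}_{\bf t}$. In these lists, replace each inner value $x$ by a Bernoulli variable of mean $x$, independently for different values, and leave the centres unchanged. (This rounding device is used in Section 3.2 of Jacob and Thiery (2015).) The new sum has expectation (\ref{sum}). So it is enough to prove that the sum is nonnegative for each outcome. Fix an outcome with $A_0$ ones and $B_0$ zeros, where $A_0+B_0=n-2q$.

A {\it scheme} assigns the following to each factor $l$ in some subset of the factors:
\begin{itemize}
\item a side, low or high;
\item an integer $0\leq k_l\leq r_l$;
\item if $k_l<r_l$, an outer value $o_l$ on that side, no value being used twice.
\end{itemize}
Its {\it mass} $w$ and its {\it remainders} $a,b$ are
\[
w=\prod_{l:\,k_l<r_l}\binom{r_l}{k_l}\delta(o_l)^{r_l-k_l},\qquad a=A_0-\sum_{l\ {\rm low}}k_l,\qquad b=B_0-\sum_{l\ {\rm high}}k_l.
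\]
We require $a,b\geq0$. The scheme is {\it complete} if every factor is assigned. Let $W$ be the maximum of $w\binom{a+b}{a}$ over complete schemes.

\begin{lemma}
(a) Some term of (\ref{sum}) is at least $n^{-q}W/\binom{A_0+B_0}{A_0}$.

(b) Let $s\in\{0,S\}$. If a scheme, complete or not, has both remainders at least $s$, then $2^sw\leq r^CW$.
\end{lemma}
{\bf PROOF.} (a) Take a scheme attaining $W$, with $h$ high factors. Give these factors the $h$ largest sample values as centres $t_l$, and give the low factors the $q-h$ smallest. We can do this so that $\delta(t_l)\geq\delta(o_l)$ whenever $o_l$ is defined.

No entry of ${\bf x}_{\bf t}$ lies above a high centre or below a low centre, and the orders are even. So every product averaged in $U[f_{\bf t};{\bf x}_{\bf t}]$ is nonnegative. The products that avoid the $q$ remaining outer values have probability at least $n^{-q}$. Their average is the polar form at $A_0$ ones and $B_0$ zeros. Now $(t_l-u)^{r_l}=(\delta(t_l)+v_l)^{r_l}$, where
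\begin{equation}
v_l=u\ \mbox{ for $l$ low},\qquad v_l=1-u\ \mbox{ for $l$ high}.
\label{v}
\end{equation}
Expand binomially, apply Lemma 5.1 and keep one term.

(b) Let $J_-$ and $J_+$ be the totals of $r_l-k_l$ over the low and the high factors. The orders of these factors fit into bins of capacities $A_0+J_--s$ and $B_0+J_+-s$. These capacities add up to at least $L$. Complete the packing by Lemma 5.2. On each side, match the factors in decreasing order of $r_l$ with the outer values in decreasing order of $\delta$.

For the high side, form the multiset in which $\delta(o_l)$ occurs $r_l$ times. By Lemma 5.2, the new multiset has at least as many entries above any positive level as the old one. So its elementary symmetric function of degree $J_+$ is at least the high part of $w$. This function is a sum of at most $(r+1)^q$ products $\prod\binom{r_l}{k_l'}\delta(o_l)^{r_l-k_l'}$ with $\sum(r_l-k_l')=J_+$. Choose the largest, and do the same on the low side. We obtain a complete scheme of mass at least $r^{-C}w$ with both remainders at least $s$. Finally, $\binom{2s}{s}\geq2^s$. $\Box$

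\section{Proof of the upper bound}

Here, we prove Theorem 5.1. Call a quantity {\it negligible} if its modulus is at most $\exp(-r^{1/50})W$ for large $r$. Set
\[
\eta=r^{-1/9},\qquad y_0=r^{-2/5},\qquad\tau=r^{-7/8},
\]
and let ${\cal H}(c)=-c\log c-(1-c)\log(1-c)$. Note that $r\eta\log r=o(S)$. We call $|y|\leq y_0$ the {\it window}.

\medskip\noindent
{\bf Step 1: splitting a term.} Fix ${\bf t}$. Write $\ell(x)=1+\delta(x)$, $\delta_l=\delta(t_l)$ and $\ell_l=\ell(t_l)$. The list ${\bf x}_{\bf t}$ consists of a set $O$ of at most $2q$ outer values, together with $A\leq A_0$ ones and $B\leq B_0$ zeros, where $A+B\geq A_0+B_0-q$.

In the average defining $U$, let $\sigma(o)=l$ if $o\in O$ is drawn into factor $l$, and let $\sigma(o)=0$ if it is not drawn. If $h_l$ values have $\sigma(o)=l$, then $\sigma$ has probability
\begin{equation}
p_\sigma=(n-q-r)_{h_0}\prod_{l=1}^q(r_l)_{h_l}\Big/(n-q)_{|O|}.
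\label{ps}
\end{equation}
Conditioning on $\sigma$ and using Lemma 5.1 gives
\[
\binom{A+B}{A}U[f_{\bf t};{\bf x}_{\bf t}]=I[f_{\bf t}G],\qquad
G(u)=\sum_\sigma p_\sigma\prod_{o:\,\s(o)\neq0}\frac{t_{\sigma(o)}-o}{t_{\sigma(o)}-u}.
\]

Call factor $l$ {\it far} if $\delta_l\geq r^{-2}$, and {\it near} otherwise. A far factor is low or high according to its centre. For each far factor expand $(t_l-u)^{r_l-2q}=(\delta_l+v_l)^{r_l-2q}$, with $v_l$ as in (\ref{v}). This writes $f_{\bf t}G$ as a combination of the polynomials
\[
P_{\bf k}=g\prod_{\rm far}v_l^{k_l}\prod_{\rm near}(t_l-u)^{r_l},\qquad g=G\prod_{\rm far}\Big(\frac{t_l-u}{\delta_l}\Big)^{2q}.
\]
The coefficient of $P_{\bf k}$ is positive and at most
\[
w=\prod_{\rm far}\binom{r_l}{k_l}\delta_l^{r_l-k_l}.
\]
There are at most $r^C$ pairs $({\bf t},{\bf k})$, and $\binom{A_0+B_0}{A_0}\leq n^q\binom{A+B}{A}$. So by Lemma 5.3(a) it is enough to prove that
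\begin{equation}
\mbox{the negative part of }wI[P_{\bf k}]\mbox{ is negligible.}
\label{goal}
\end{equation}
We may assume that the $k_l$ of the far low factors total at most $A$, and those of the far high factors at most $B$. Otherwise $I[P_{\bf k}]=0$ by Lemma 5.1.

\medskip\noindent
{\bf Step 2: choosing the line of integration.} Put $k_l=r_l$ for near factors, and $M=A+B+2-\sum_lk_l$. Then $2S\leq M\leq n$. For a near factor let $z_l$ be the point of $[1/n,1-1/n]$ closest to $t_l$. Let $c$ increase through this interval, and follow
\[
Mc+\sum_{\rm far\ low}k_l+\sum_{{\rm near},\ z_l<c}r_l,
\]
passing continuously through the jumps one factor at a time. This quantity starts at or below $A+1$ and ends at or above $A+1$. Stop when it equals $A+1$.

Call the near factors already passed low, and those not yet reached high. If we stop a fraction $\theta\in(0,1)$ of the way through the jump of factor $j$, call $j$ the {\it pivot}. It is neither low nor high, and $z_j=c$. Set $a=A-\sum_{\rm low}k_l$ and $b=B-\sum_{\rm high}k_l$. Then
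\begin{equation}
a+1=Mc+\theta r_j,\qquad b+1=M(1-c)+(1-\theta)r_j,
\label{ab}
\end{equation}
where the terms in $r_j$ are absent if there is no pivot. In particular $a,b\geq0$.

On the line $u=c+{\rm i}y$, put $\rho_l=(t_l-u)/v_l$ for near $l$, where $v_j=u^\theta(1-u)^{1-\theta}$ for the pivot. Then
\[
I[P_{\bf k}]=\frac1{2\pi}\int K\Psi\,dy,\qquad K=u^{-Mc}(1-u)^{-M(1-c)},\qquad\Psi=g\prod_{\rm near}\rho_l^{r_l}.
\]
If $z_l\leq c$ then $|t_l-u|\leq(1+3/r)|u|$. If $z_l\geq c$ then $|t_l-u|\leq(1+3/r)|1-u|$. So $|\rho_l|\leq1+3/r$. Also
\[
|K|\leq D(1+y^2)^{-M/2},\qquad\mbox{where }D=e^{M{\cal H}(c)}.
\]

Let $\lambda$ be the largest of $1$ and the ratios $\ell(o)/\ell_l$ for $o\in O$ and $1\leq l\leq q$. We have $|t_l-o|\leq2\lambda\ell_l$, $|t_l-u|\leq\ell_l(1+|y|)$ and $|v_l|\geq1/n$. For far factors $\ell_l/\delta_l\leq1+r^2$. The poles of $G$ have order at most $2q$. Hence
\begin{equation}
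|\Psi|\leq r^C\lambda^{2q}(1+|y|)^C\prod_{\rm near}|\rho_l|^{r_l-2q}.
\label{psi}
\end{equation}
Set $Z=\lambda^{2q}wD$. Since $My_0^2\geq r^{1/10}$ and $r_l\tau\geq r^{1/40}$, we obtain three facts.
\begin{itemize}
\item[(i)] We always have $w|I[P_{\bf k}]|\leq r^CZ$.
\item[(ii)] If $Z\leq r^CW$, the part of $wI[P_{\bf k}]$ from outside the window is negligible.
\item[(iii)] If $Z\leq r^CW$ and some near factor has $|\rho_l|^2\leq1-\tau/4$ throughout the window, then $wI[P_{\bf k}]$ is negligible.
\end{itemize}

\noindent
{\bf Step 3: comparing with $W$.} The sides, the $k_l$ and the far centres define a scheme of mass $w$, in which any pivot is unassigned. Its remainders are at least $a$ and $b$. We shall also use the schemes obtained from it by making the pivot high, or by unassigning one factor. Let any of these schemes have mass $w'$ and remainders at least $a'\geq0$ and $b'\geq0$. Then
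\begin{align}
\lambda^{2q}w'\binom{a'+b'}{a'}&\leq CW&&\mbox{if it is complete},\label{F1}\\
\lambda^{2q}w'\,2^s&\leq r^CW&&\mbox{if }a',b'\geq s,\mbox{ where }s\in\{0,S\}.\label{F2}
\end{align}
For $\lambda\leq4$ these follow from the definition of $W$ and Lemma 5.3(b).

Suppose that $\lambda=\ell(o)/\ell_l>4$. Reassign factor $l$ to the unused value $o$, with $k_l=0$. The remainders do not fall. Factor $l$ contributed at most $\ell_l^{r_l}$ to the mass, and it now contributes $\delta(o)^{r_l}$. So the mass is multiplied by at least $(3\lambda/4)^{r_l}\geq\lambda^{2q}2^{r_l}$. In this case the left sides of (\ref{F1}) and (\ref{F2}) are even negligible.

We also note that, for $0<\alpha<1$ with $\alpha M$ an integer,
\begin{equation}
\binom{M-2}{\alpha M-1}\geq\alpha(1-\alpha)\binom{M}{\alpha M}\geq r^{-C}e^{M{\cal H}(\alpha)}.
\label{ent}
\end{equation}

\noindent
{\bf Step 4: the case of a pivot.} We show that $wI[P_{\bf k}]$ is negligible. By the symmetry $x\mapsto1-x$, assume that $a\leq b$. Set $\alpha=\min\{1,(a+1)/M\}$, so that $c\leq\alpha$. Making the pivot high leaves remainders at least $a$ and $M-2-a$. So (\ref{F1})--(\ref{ent}) give
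\begin{align}
\lambda^{2q}we^{M{\cal H}(\alpha)}&\leq r^CW&&\mbox{if }\alpha<1,\label{P1}\\
\lambda^{2q}w\,2^S&\leq r^CW&&\mbox{if }a\geq S.\label{P2}
\end{align}
If $a\geq S$ and $\min(c,1-c)<\eta$, then $D=e^{o(S)}$, and (i) and (\ref{P2}) suffice. Exclude this case.

Suppose that $c\leq1-\alpha$ or $\alpha\leq\frac12+r^{-1/2}$. Then $\alpha<1$, $c\leq2/3$ and $D\leq Ce^{M{\cal H}(\alpha)}$. So $Z\leq r^CW$ by (\ref{P1}). If $c\geq\eta$, then $t_j=c$, and $|\rho_j|\leq y_0/\eta$ in the window. If $c<\eta$, then $a<S$, so $\theta\leq1/4$ by (\ref{ab}). As $|t_j-c|\leq2/n$, we then have $|\rho_j|\leq2(y_0+2/n)^{3/4}$ in the window. In both cases (iii) applies.

Suppose instead that $c>1-\alpha$ and $\alpha>\frac12+r^{-1/2}$. Then $a\geq S$, so $\eta\leq c\leq1-\eta$ and $t_j=c$. For $|y|\geq2$ we have $|K|\leq|y|^{-M}$, so this range is negligible by (\ref{psi}) and (\ref{P2}). For $|y|\leq2$,
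\[
|K|\,|\rho_j|^{r_j-2q}\leq\frac{C|y|^{r_j-2q}}{|u|^{a+1}|1-u|^{b+1}}
\leq\frac{C|y|^{(2\alpha-1)M-2q}}{|u(1-u)|^{\alpha M}}
\leq r^C\{c(1-c)\}^{-(1-\alpha)M}.
\]
The second inequality uses $r_j=a+b+2-M$ and $|y|\leq\min(|u|,|1-u|)$. The third uses $|y|\leq|u(1-u)|$, which holds because $y$ is the imaginary part of $u(1-\overline u)$.

If $1-\alpha<\eta$, the last bound is $e^{o(S)}$, and (\ref{P2}) suffices. Otherwise use $1-\alpha<c\leq\alpha$ to get
\[
\{c(1-c)\}^{-(1-\alpha)M}\leq\{\alpha(1-\alpha)\}^{-(1-\alpha)M}
=e^{M{\cal H}(\alpha)}\alpha^{(2\alpha-1)M}.
\]
Here $\alpha^{(2\alpha-1)M}\leq\exp(-\eta r^{-1/2}S)\leq\exp(-r^{1/4})$, so (\ref{P1}) suffices.

\medskip\noindent
{\bf Step 5: the case of no pivot.} Now the scheme is complete and $a+1=Mc$. So $Z\leq r^CW$ by (\ref{F1}) and (\ref{ent}). We first show that $wI[P_{\bf k}]$ is negligible in three situations. By symmetry the same holds in their mirror images, with low and high exchanged.

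{\it (a) We have $c<\eta$, and some low factor has $\delta_l<\eta$.} Then $D=e^{o(S)}$ and $b\geq S$. Unassign factor $l$. If $k_l\geq r_l/2$, both remainders are now at least $S$, and the factor contributed at most $(1+\eta)^r=e^{o(S)}$ to $w$. Apply (i) and (\ref{F2}) with $s=S$. If $k_l<r_l/2$, it contributed at most $2^{r_l}\eta^{r_l/2}\leq2^{-S}$. Apply (i) and (\ref{F2}) with $s=0$.

{\it (b) Some near low factor has $t_l>\tau$.} By (a) we may assume that $c\geq\eta$. As $t_l\leq c+2/n$, in the window
\[
|\rho_l|^2=1-t_l(2c-t_l)/|u|^2\leq1-\tau/4.
\]
So (iii) applies.

{\it (c) Some low factor $l$ and some low $o\in O$ have $\ell(o)\geq(1+\tau)\ell_l$.} If $\lambda>4$, Step 3 gives $Z\leq r^C2^{-S}W$, so assume that $\lambda\leq4$. We have $\delta(o)\geq(1+\tau)\delta_l+\tau$. So the polynomial $(\delta(o)+v)^{r_l}$ is, coefficient by coefficient, at least
\[
\binom{r_l}{k_l}\{(1+\tau)\delta_l\}^{r_l-k_l}(\tau+v)^{k_l}.
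\]
Summing the coefficients of $v^0,\ldots,v^{k_l}$ shows that some $k'\leq k_l$ has
\[
\binom{r_l}{k'}\delta(o)^{r_l-k'}\geq\frac{(1+\tau)^{r_l}}{r+1}\binom{r_l}{k_l}\delta_l^{r_l-k_l}.
\]
Reassign factor $l$ to $o$, with $k'$ in place of $k_l$. The remainders do not fall, so $Z\leq r^C(1+\tau)^{-r_l}W$. Now apply (i).

\medskip
Suppose finally that none of these situations occurs. Then each near centre is within $\tau$ of the endpoint of $[0,1]$ on its side, and it has $v_l(c)\geq\eta$. Every centre has $|t_l-c|\geq\eta\ell_l/2$, with the low centres below $c$ and the high centres above it.

A ratio $(t_l-o)/(t_l-c)$ is negative only if $o$ lies beyond $t_l$ on the side of $l$. Then $|t_l-o|\leq2\tau\ell_l$, so the ratio has modulus at most $4\tau/\eta$. By (\ref{ps}), changing $\sigma(o)$ to $0$ multiplies $p_\sigma$ by at least $S/r$, and $r\tau/(S\eta)\to0$. So a term of $G(c)$ containing negative ratios is $o(1)$ times the nonnegative term obtained by deleting them. The term with $\sigma\equiv0$ is positive. Hence $G(c)>0$, and the moduli of its terms add up to at most $2G(c)$.

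It follows that $g(c)>0$, and that $g(u)=g(c)\{1+O(y_0/\eta)\}$ in the window. For near $l$, in the window,
\[
r_l\log\{\rho_l(u)/\rho_l(c)\}=O(r\tau y_0/\eta^2)=O(r^{-1/20}).
\]
The orders are even, so $\Psi(c)>0$. Also $\Psi(u)=\Psi(c)\{1+O(r^{-1/20})\}$ in the window.

By Lemma 5.1, $\int K\,dy=2\pi\binom{a+b}{a}$. To bound $\int|K|\,dy$, take $c\leq1/2$ by symmetry. Then
\[
\int|K|\,dy\leq D\int\frac{(1+y^2/c^2)^{-(a+1)/2}}{1+y^2}\,dy\leq\frac{CDc\log r}{\sqrt{a+1}}\leq C\binom{a+b}{a}\log r.
\]
The last step uses the first inequality in (\ref{ent}) and Stirling's bound $D\leq C\sqrt{a+1}\binom{M}{a+1}$.

Outside the window, both $wK\Psi$ and $wK\Psi(c)$ have negligible integrals, as in (ii). So, up to a negligible error,
\[
wI[P_{\bf k}]=w\,\Psi(c)\binom{a+b}{a}\{1+O(r^{-1/20}\log r)\},
\]
which is positive for large $r$. This proves (\ref{goal}), and with it Theorems 5.1 and 3.1. $\Box$

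\end{document}
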